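# Design of Bayesian A/B Tests in Polynomial Time: A Sharp Approximation Ratio under the Normal Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B test with many metrics can require fewer users when each metric has its own decision threshold. Choosing these thresholds under a constraint on the Bayesian false discovery rate (FDR) is a nonconvex problem. We determine how closely the smallest sample size can be approached in polynomial time. We consider one-sided hypotheses under the normal proxy to the posterior, any known correlation matrix, and any design prior that fixes the number of true effects up to a constant factor. Let $h$ bound, for every metric, the ratio of its largest harmful effect to its smallest beneficial effect. For fixed $\varepsilon>0$ and FDR targets up to $1/2$, our randomized algorithm meets the targets for the FDR and average power using thresholds and a small minimum number of reported discoveries. Its sample size is at most $(1+\varepsilon)(1+h)^2$ times the optimum for targets that are stricter by $\varepsilon$. It is therefore an approximation scheme when null effects are zero. For $h>0$ and small $\varepsilon$, attaining any ratio below $(1+h)^2$ is NP-hard, even with independent metrics.

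## 1 Introduction

Online controlled experiments are usually judged on several correlated metrics (Kohavi et al., 2020). In the Bayesian framework of Hagar and Stevens (2023), metric $k=1,\dots,K$ yields a discovery when the posterior probability of its alternative hypothesis reaches a threshold $\gamma_k$. The designer specifies a distribution $\Psi$ for the effects, which we call the design prior. The goal is the smallest sample size $n$ at which some thresholds give a Bayesian FDR of at most $q$ and an average power of at least $1-\beta$.

That framework makes the search over $n$ inexpensive by extrapolating from two simulated sample sizes (see also Hagar and Stevens, 2025). The search over thresholds is left to the user, and the authors name better methods for it as a topic for further work. This search matters. In their example with five metrics, allowing the thresholds to differ by up to 0.05 reduces the sample size per group from 13,328 to 11,106.

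Optimal thresholds are well understood when the error criterion is a sum over hypotheses (Spjøtvoll, 1972; Dobriban et al., 2015). Weighted FDR procedures have been optimized mainly under independence (Roquain and van de Wiel, 2009; Peña et al., 2011). Heller and Rosset (2021) characterize the optimal unrestricted rule in the two-group model, but under general dependence its posterior probabilities are sums over $2^K$ configurations. Dubey and Huo (2026) give a scalable algorithm for family-wise error control and leave its extension to the FDR open. We know of neither an approximation guarantee nor a hardness result for the threshold problem above under general dependence.

We give matching results of both kinds for one-sided hypotheses under the normal proxy. We assume that the number of true effects is known up to a constant factor, and we allow a slack of $\varepsilon$ in the two targets. Suppose first that null effects are exactly zero, as in the example of Hagar and Stevens (2023). The optimal sample size can then be matched within a factor of $1+\varepsilon$ in polynomial time, by a threshold rule that withholds very short lists of discoveries. This holds for every correlation matrix, every level of sparsity, and any dependence among the effects. If harmful effects may be $h$ times as large as the smallest beneficial ones, the best attainable ratio becomes $(1+h)^2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

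The main new ingredient is a structural theorem. After a small increase in $n$, the false discoveries among rarely affected metrics can essentially be confined to one event from a list whose length does not depend on $K$. Its proof combines Gaussian isoperimetry with the principal factor decomposition of Fan et al. (2012). The algorithm also uses standard minimum cut constructions (Picard and Ratliff, 1975; Ishikawa, 2003; Kohli et al., 2009) and sampling followed by enumeration, in the spirit of Arora et al. (1999).

Section 2 defines the problem, and Section 3 states the structural theorem. Section 4 gives the algorithm, along with two guarantees that hold for exact posterior probabilities. Section 5 presents the hard example, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Set-Up

Let $\theta\sim\Psi$ be the vector of standardized effects. We compare $H_{0,k}:\theta_k\le0$ with $H_{1,k}:\theta_k>0$. Under the normal proxy with a fixed covariance, the posterior probability of $H_{1,k}$ is $\Phi(Z_k)$, where

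$$Z=\sqrt n\,\theta+\xi,\qquad \xi\sim\mathcal N(0,\Sigma)\ \text{ independently of }\theta. \tag{1}$$

The correlation matrix $\Sigma$ is known and may be singular. We treat $n\ge1$ as a real number and write $\bar\Phi=1-\Phi$.

Metric $k$ is discovered when $Z_k\ge t_k$, where $t_k=\Phi^{-1}(\gamma_k)\in[0,\infty]$. Thus $\gamma_k\ge0.5$, as in Hagar and Stevens (2023), and $t_k=\infty$ switches the metric off. Let $V$ and $S$ count the false and true discoveries, and let $T=\#\{k:\theta_k>0\}$. The false discovery proportion is $\mathrm{FDP}=V/\max(V+S,1)$. Averaging over both $\theta$ and $\xi$, define

$$\mathrm{FDR}(n,t)=\mathbb E[\mathrm{FDP}],\qquad \mathrm{Pow}(n,t)=\mathbb E[S/T].$$

The optimal sample size is

$$n^*(q,\beta)=\inf\{n\ge 1:\ \mathrm{FDR}(n,t)\le q\ \text{ and }\ \mathrm{Pow}(n,t)\ge1-\beta\ \text{ for some }t\}.$$

We use two conditions on the design prior.

- **(C1)** There are known $s,\kappa\ge1$ such that $s\le T\le\kappa s$ almost surely.
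- **(C2)** There are $h\ge0$ and $\delta_1,\dots,\delta_K\ge0$ such that $\theta_k\in[-h\delta_k,0]\cup[\delta_k,\infty)$ almost surely for every $k$.

Condition (C1) places no restriction on $s/K$ or on which effects occur together. Condition (C2) holds with $h=0$ exactly when $\theta\ge0$. The mixture of 30 submodels in Hagar and Stevens (2023) has $s=1$, $\kappa=4$ and $h=0$. If (C1) holds only with probability $1-\varepsilon$, conditioning on it changes the FDR and power of every design by at most $\varepsilon$.

Running times count real arithmetic operations and random draws, and we treat an eigendecomposition as a polynomial-time step. The design prior is accessed only through a sampler.

### 2.2 The Difficulty of Choosing Thresholds

With $m$ simulated experiments, there can be $(m+1)^K$ threshold vectors to distinguish. The FDP is concave in $V$, which favours thresholds whose false discoveries occur together. It is convex in $S$, which favours thresholds whose true discoveries are spread evenly over experiments. Minimum cuts can exploit the first property. The second is the source of the hardness in Section 5.

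The FDP is also unstable when there are very few discoveries. We therefore allow our designs a *floor* $r$: if $V+S<r$, nothing is reported. We denote the resulting operating characteristics by $\mathrm{FDR}(n,t,r)$ and $\mathrm{Pow}(n,t,r)$. A floor $r\le1$ has no effect. The symbols $V$ and $S$ always denote counts before the floor is applied.

Given $\varepsilon$, put $r=\varepsilon s$ and

$$F(V,S)=\frac{V}{\max(V+S,r)},\qquad Q(n,t)=\mathbb E\,F(V,S).$$

The function $F$ is nondecreasing in $V$, nonincreasing in $S$, and $1/r$-Lipschitz in each argument. Whenever $T\ge s$,

$$\mathrm{FDR}(n,t,r)\le Q(n,t)\le \mathrm{FDR}(n,t),\qquad \mathrm{Pow}(n,t,r)\ge \mathrm{Pow}(n,t)-\varepsilon. \tag{2}$$

It therefore suffices to optimize with $Q$ in place of the FDR.

## 3 The Structure of Nearly Optimal Thresholds

Fix $0<\varepsilon\le1/4$ and put $\eta=\varepsilon^4/\kappa$. Let $w_1,\dots,w_K$ be weights with

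$$w_k\ge\Pr(\theta_k>0),\qquad \sum_k w_k\le2\kappa s. \tag{3}$$

Given a cut-off $\pi>0$, call the metrics in $A=\{k:w_k>\pi\}$ *frequent* and those in $B=\{k:w_k\le\pi\}$ *rare*. There are at most $2\kappa s/\pi$ frequent metrics. The rare metrics may account for all of the power.

Write $\xi_k=\langle a_k,g\rangle$, where the $a_k$ are unit vectors and $g$ is standard normal. Choose coordinates in which $\sum_k w_ka_ka_k^\top$ is diagonal with nonincreasing entries. For an integer $D$, split $g=(g_1,g_2)$ with $g_1\in\mathbb R^D$, adding unused coordinates if necessary. Thus $g_1$ holds the $D$ leading factors of the noise. For $E\subseteq\mathbb R^D$ and thresholds $t$ on $B$, define

$$N_B(t)=\#\{k\in B:\xi_k\ge t_k\},\qquad c_E(t)=\mathbb E\big[\mathbf 1\{g_1\in E\}\min\{1,N_B(t)/s\}\big].$$

**Theorem 1.** *There are $\pi>0$, an integer $D$, and a finite family $\mathcal E$ of subsets of $\mathbb R^D$, all depending only on $(\varepsilon,\kappa)$, with the following property. Assume (1), (3), (C1) and $\theta\ge0$. Suppose that $\mathrm{FDR}(n,t^*)\le1/2$, and let $n'=(1+\varepsilon)^2n$. Then there are $E\in\mathcal E$ and $t'\in[0,\infty]^B$ such that:*

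*(a) the probability that $g_1\notin E$ and $(n,t^*)$ has $\mathrm{FDP}<1-\varepsilon$ is at most $2\varepsilon$;*

*(b) $c_E(t')\le2\eta$;*

*(c) when both designs use the same $(\theta,\xi)$, the expected number of true discoveries in $B$ made by $(n,t^*)$ but not by $(n',t')$ is at most $10\varepsilon^2s$.*

The proof is in Appendix B. The theorem divides experiments into two kinds. When $g_1\notin E$, the original design almost always has an FDP near one, so further false discoveries cost little. When $g_1\in E$, the modified design makes a negligible number of false discoveries among the rare metrics. It also keeps nearly all of their true discoveries. The only substantive choice concerning the rare metrics is thus the set $E$, and the number of options does not grow with $K$.

## 4 Determining the Sample Size in Polynomial Time

Algorithm 1 tries every $E\in\mathcal E$. It chooses the rare thresholds with a minimum cut and then searches a short list for the frequent thresholds.

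> **Algorithm 1. Candidate Thresholds at a Trial Sample Size $n$**
>
> 1. Replace every negative effect drawn from $\Psi$ by zero. Run all simulations at $n'=(1+\varepsilon)^2n$.
> 2. Estimate weights satisfying (3). Form $A$, $B$ and the factors $g_1$.
> 3. For each $E\in\mathcal E$:
>    - (i) Let $P_B(t)$ be the contribution of the metrics in $B$ to average power. Use a minimum cut (Lemma 3) to find $\hat t\in[0,\infty]^B$ minimizing a simulation estimate of $c_E(t)-\varepsilon^2P_B(t)$.
>    - (ii) Fix $\hat t$ on $B$. Use new simulations to list candidate thresholds on $A$ (Lemma 2).
> 4. Return all candidates.

We run Algorithm 1 along a geometric sequence of sample sizes and stop when independent simulations confirm that a candidate meets both targets.

**Theorem 2.** *Assume (1), (C1) and (C2). Let $q\le1/2$ and $\varepsilon,\alpha\in(0,1)$, and suppose that*

$$\bar n=(1+h)^2\,n^*(q-\varepsilon,\beta-\varepsilon)$$

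*is finite. There is a randomized algorithm that, with probability at least $1-\alpha$, returns a design $(\hat n,t,r)$ with $r\le\varepsilon s$ such that*

$$\mathrm{FDR}(\hat n,t,r)\le q,\qquad \mathrm{Pow}(\hat n,t,r)\ge1-\beta,\qquad \hat n\le(1+\varepsilon)\bar n,$$

*using at most $C(\varepsilon,\kappa)\{K\log(2\bar n/\alpha)\}^{C_0}$ operations. The exponent $C_0$ is an absolute constant.*

The proof is in Appendix C. The algorithm does not need to know $h$ or the $\delta_k$. When $s\le1/\varepsilon$, the floor has no effect and the output is an ordinary threshold design.

The constant $C(\varepsilon,\kappa)$ from our proof is far too large for direct use, since $|\mathcal E|$ is triply exponential in a power of $\kappa/\varepsilon$. Theorem 2 should be read as identifying what polynomial time can achieve. Its two subroutines also give guarantees that need no normal approximation.

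**Theorem 3.** *Fix $n$. Let the real-valued statistics $Z_1,\dots,Z_K$ and the set of true hypotheses have any joint distribution that can be simulated.*

*(a) Suppose that $T\ge\pi_1K$ almost surely for a known $\pi_1>0$. With probability at least 0.9, one can find thresholds and a floor with FDR at most $q+\varepsilon$ and power at least*

$$\sup\{\mathrm{Pow}(n,t):\mathrm{FDR}(n,t)\le q\}-\varepsilon.$$

*This takes $O(\pi_1^{-2}\varepsilon^{-4})$ simulated experiments and $C(\varepsilon,\pi_1)K$ further operations.*

*(b) For any collection of simulated experiments with $T\ge1$, one minimum cut finds thresholds whose estimated value of $\mathrm{FDR}+1-\mathrm{Pow}$ is at most twice the minimum over all thresholds.*

These statements apply to exact posterior probabilities and to interval hypotheses. In part (a), the number of simulations does not depend on $K$, although $K$ thresholds are being fitted. Part (b) involves no floor and no large constant.

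## 5 An Example with Harmful Effects

Algorithm 1 handles harmful effects by treating them as zero, which costs the factor $(1+h)^2$. In the worst case, no efficient method can do better.

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $q=0.05$ and $\beta=0.2$. Fix a rational $h>0$ and a ratio $1\le\varrho<(1+h)^2$. Given a number $n_1$ and an explicitly listed design prior, it is NP-hard to distinguish between these cases:*

*(a) $n^*(q-\varepsilon_0,\beta-\varepsilon_0)\le n_1$;*

*(b) no thresholds, with any floor, meet the targets $(q,\beta)$ at any $n\le\varrho n_1$.*

*This holds in model (1) with $\Sigma=I$, under (C2) and under (C1) with $s=1$ and $\kappa=2$.*

Consequently, for $\varepsilon\le\varepsilon_0$, the ratio $(1+\varepsilon)(1+h)^2$ in Theorem 2 cannot be replaced by $\varrho$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Without a bound on $h$, no constant ratio is attainable under the same assumption.

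The example is built from the maximum cut problem. There is a rational constant $\Delta\in(0,1)$ for which the following task is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). Given a graph and a rational $c\in(0,1]$, decide whether some cut contains at least a fraction $c$ of the edges, or every cut contains at most a fraction $c-\Delta$.

Replace the graph by two disjoint copies of itself, which preserves the maximum cut fraction. Let the result have $\nu$ vertices. Give each vertex a block of $\ell$ metrics, and add one *anchor* metric indexed by 0, so that $K=\nu\ell+1$. Put $p=0.6/(9-c)$ and $\zeta=\Delta/100$. Table 1 defines $\Psi$.

| Submodel | Probability | $\theta_0$ | Block metrics with effect other than $-h$ |
|---|---|---|---|
| Edge | $(1-\zeta)p$ | $0$ | Draw an edge. One random metric in each endpoint's block has effect $1$. |
| Vertex | $(1-\zeta)5p/6$ | $1/K$ | Draw an endpoint of a random edge. Its whole block has effect $0$. |
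| Weak | $(1-\zeta)(0.4-11p/6)$ | $1/K$ | None |
| Strong | Remainder | $1$ | None |

*Table 1: The design prior for Theorem 4. All draws within a submodel are uniform and independent.*

Effects of $1$ can be separated from effects of $-h$ once $n$ is about $2\log\ell/(1+h)^2$. They cannot be separated from a block of zeros until $n$ is about $2\log\ell$. Between these sample sizes, the designer must decide which blocks to switch on.

In the Edge submodel, a false discovery at the anchor is diluted more by the first true discovery than by the second. The probabilities in Table 1 balance the other costs and benefits of switching on a block. The best choice therefore switches on exactly one endpoint of as many edges as possible. Appendix D makes this argument precise.

## 6 Discussion

Under the normal proxy and condition (C1), the ratio within which the optimal sample size can be approximated efficiently depends on the harmful effects in the design prior. Correlation among the metrics does not change it. The ratio $(1+h)^2$ can be approached for every correlation matrix, and for $h>0$ it is already NP-hard to improve under independence.

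Several questions remain open. A practical version of Theorem 2 would need much better dependence on $\varepsilon$. We do not know whether its floor or condition (C1) can be removed, and we have not proved hardness of exact optimization when $h=0$. Theorems 1 and 2 also require one-sided hypotheses and a covariance that does not vary across submodels. Theorem 3 is free of these last two restrictions.

## Appendix A: Auxiliary Results

We use three published inequalities.

- *Gaussian isoperimetry* (Borell, 1975). If a Borel set has standard Gaussian measure $x$, its open Euclidean $b$-neighbourhood has measure at least $\Phi(\Phi^{-1}(x)+b)$.
- *Gebelein's inequality* (Gebelein, 1941). If $(X,Y)$ is bivariate normal, then $|\mathrm{Corr}(f_1(X),f_2(Y))|\le|\mathrm{Corr}(X,Y)|$ for nonconstant square-integrable $f_1(X)$ and $f_2(Y)$.
- *Vector contraction* (Maurer, 2016). Let the $\psi_i$ be $L$-Lipschitz in the Euclidean norm, and let $\sigma_i,\sigma_{ij}$ be independent random signs. For vectors $x_i(t)$ indexed by a countable set,
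$$\mathbb E\sup_t\sum_i\sigma_i\psi_i(x_i(t))\le\sqrt2L\,\mathbb E\sup_t\sum_{i,j}\sigma_{ij}x_{ij}(t).$$

**Lemma 1.** *Suppose that an experiment determines numbers $X_k,Y_k\in[-\infty,\infty)$ for $k\in I$, and a function $\psi$ with values in $[-1,1]$ that is $1/r$-Lipschitz in each of its two arguments. Let*

$$f_t=\psi\big(\#\{k\in I:X_k\ge t_k\},\ \#\{k\in I:Y_k\ge t_k\}\big).$$

*With probability at least $1-\alpha$, the averages $\hat f_t$ over $m$ independent experiments satisfy*

$$\sup_t|\hat f_t-\mathbb Ef_t|\le\frac{16|I|/r+\sqrt{2\log(2/\alpha)}}{\sqrt m}.$$

*Proof.* Condition on the experiments. After sorting by $X_{ik}$, the sums $\sum_i\sigma_i\mathbf 1\{X_{ik}\ge t_k\}$ are partial sums of a simple random walk. Doob's inequality bounds the expectation of their supremum by $2\sqrt m$. The same holds for $Y_{ik}$.

The Euclidean Lipschitz constant of $\psi$ is at most $\sqrt2/r$. Symmetrization and vector contraction therefore bound each one-sided expected supremum by

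$$\frac2m\cdot\frac2r\cdot4|I|\sqrt m.$$

Changing one experiment changes that supremum by at most $2/m$. The bounded differences inequality completes the proof. ∎

The counts $V$ and $S$ have this form: take $(X_k,Y_k)=(Z_k,-\infty)$ for a null metric and $(-\infty,Z_k)$ otherwise. Contributions from fixed thresholds outside $I$ are absorbed into $\psi$.

**Lemma 2.** *Let $T\ge s$ and $r=\varepsilon s$, with $\varepsilon\le1$. Fix the thresholds outside a set $A$ with $|A|\le\Lambda r$. From $m=O((1+\Lambda)^2\varepsilon^{-2})$ experiments, one can construct in time $C(\varepsilon,\Lambda)K$ a list of at most $C(\varepsilon,\Lambda)$ threshold vectors such that:*

*(i) every choice of thresholds on $A$ has estimated $Q$ and power within $\varepsilon$ of those of some listed vector;*

*(ii) with probability at least 0.9, the estimates for all choices are within $\varepsilon$ of their true values.*

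*Proof.* Lemma 1 gives (ii). As $t_k$ varies, the set of experiments in which metric $k$ is discovered runs through a chain with at most $m$ nonempty members. Call these members its options. Define the type of $k$ to be this chain together with the set of experiments in which $H_{1,k}$ is true. There are at most $U=2^m(m+1)^m$ types.

The estimates depend only on how many metrics of each type use each option. Round these at most $mU$ counts down to multiples of $d=\lceil\varepsilon r/(mU)\rceil$, and switch off the metrics removed. This affects at most $mU(d-1)\le\varepsilon r$ metrics, so it changes each estimate by at most $\varepsilon$.

Each rounded count has at most $1+\Lambda mU/\varepsilon$ possible values. List one threshold vector for every feasible collection of rounded counts. ∎

**Lemma 3.** *Let $\phi_1,\dots,\phi_m$ be nondecreasing concave functions on $\{0,\dots,K\}$ that vanish at zero, and let $c_1,\dots,c_m$ be real. One minimum cut in a network of size polynomial in $mK$ minimizes*

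$$\sum_i\phi_i\big(\#\{k:X_{ik}\ge t_k\}\big)+\sum_ic_i\,\#\{k:Y_{ik}\ge t_k\}$$

*over $t\in[0,\infty]^K$.*

*Proof.* For each nonnegative value $v$ among the $X_{ik}$ and $Y_{ik}$ of metric $k$, introduce $x_{k,v}=\mathbf 1\{t_k\le v\}$. Negative values never reach a threshold. The binary assignments that come from thresholds are those nondecreasing in $v$. Enforce this order with large penalties $(x_{k,v}-x_{k,v'})_+$ for $v<v'$.

Each $\phi_i(N)$ is a nonnegative combination of the functions $\min(N,j)$ for $1\le j\le K$. For binary $x_k$,

$$\min\Big(\sum_kx_k,\ j\Big)=\min_{y\in\{0,1\}}\Big\{jy+\sum_k(x_k-y)_+\Big\}.$$

The objective is now a linear function plus nonnegative multiples of terms $(x-y)_+$. Represent each such term by a directed edge, and each linear term by an edge to the sink or from the source. Up to a constant, the objective is the capacity of the cut whose source side consists of the variables equal to one. ∎

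## Appendix B: Proof of Theorem 1

**Constants.** Put $M=\kappa/\varepsilon$ and $\tau=\varepsilon^2/\kappa$. Choose $b>0$ with $\Phi(\Phi^{-1}(\varepsilon)+b)\ge1-\eta$, and set

$$\rho=\frac\tau b,\qquad L_0=\bar\Phi^{-1}(\tau),\qquad L=L_0+\frac b\varepsilon,\qquad p_1=\frac14\bar\Phi\Big(\frac{L+2}\rho\Big).$$

Since $\Phi(z-\tau)/\Phi(z)\to0$ as $z\to-\infty$, there is $p_2>0$ such that

$$\Phi(\Phi^{-1}(x)-\tau)\le\eta x/M\qquad\text{for }0\le x\le p_2. \tag{4}$$

Take $\pi=2\varepsilon\tau\min(p_1,p_2)$, and choose $D$ with $\tau^{-2}\rho^{-2}D^{-1/2}\le p_1^2/20$. Partition a cube in $\mathbb R^D$ of Gaussian measure at least $1-\varepsilon$ into finitely many boxes of diameter at most $\tau$. Let $\mathcal E$ consist of all unions of these boxes. All of these choices depend only on $(\varepsilon,\kappa)$.

**Preliminary bounds.** Let $\omega_k=w_k/(2\kappa s)$ and $\omega(I)=\sum_{k\in I}\omega_k$. The total weight is at most one. Write $a_k=(a_{k1},a_{k2})$ in accordance with $g=(g_1,g_2)$, and let $\rho_k=\|a_{k2}\|\le1$. The ordered eigenvalues $\lambda_i$ of $\sum_k\omega_ka_ka_k^\top$ sum to at most one, so

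$$\sum_{j,k}\omega_j\omega_k\langle a_{j2},a_{k2}\rangle^2=\sum_{i>D}\lambda_i^2\le\frac1D. \tag{5}$$

Let $N(t)=\#\{k\le K:\xi_k\ge t_k\}$ and $G=\{N(t^*)\le Ms\}$. Because $\theta\ge0$, the design $(n,t^*)$ makes at least $N(t^*)$ discoveries, of which at most $\kappa s$ are true. Its FDP is thus at least $1-\varepsilon$ outside $G$. Its FDR is at most $1/2$, so $\Pr(G)\ge1/3$.

**Step 1: rare metrics with low thresholds are nearly determined by the leading factors.** Let

$$J=\{k\in B:\ t_k^*\le L,\ \rho_k>\rho\}.$$

We claim that $\omega(J)\le\tau$. Suppose otherwise, and put

$$X=\frac1{\omega(J)}\sum_{k\in J}\omega_k\mathbf 1\{\xi_k\ge L\}.$$

On $G$, at most $Ms$ of these indicators equal one. Each has weight at most $\pi/(2\kappa s)$, so $X\le\pi/(2\varepsilon\tau)\le p_1$ on $G$.

For every $k$, we have $\Pr(\langle a_{k1},g_1\rangle<-2)\le1/40$. By Markov's inequality, with probability at least $19/20$, at least half of the weight of $J$ satisfies $\langle a_{k1},g_1\rangle\ge-2$. On that event, $\mathbb E[X\mid g_1]\ge2p_1$. Gebelein's inequality, the Cauchy–Schwarz inequality and (5) give

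$$\mathrm{Var}(X\mid g_1)\le\frac1{\tau^2\rho^2}\sum_{j,k\in J}\omega_j\omega_k|\langle a_{j2},a_{k2}\rangle|\le\frac{p_1^2}{20}.$$

Chebyshev's inequality now yields $\Pr(X\le p_1)\le1/10$. This contradicts $\Pr(G)\ge1/3$ and proves the claim.

**Step 2: choice of $E$.** Regard $G$ as a set of values of $g$. Call $x\in\mathbb R^D$ good if the section $G_x=\{y:(x,y)\in G\}$ has Gaussian measure at least $\varepsilon$. Let $E$ be the union of the boxes that contain a good point. Then $\Pr(G,\ g_1\notin E)\le2\varepsilon$, which proves (a).

Set $u_k=t_k^*+\tau+b\rho_k$ for all $k$. Fix $g_1\in E$ and a good point $x$ in its box. By isoperimetry, with probability at least $1-\eta$, the vector $g_2$ lies within distance $b$ of some $y\in G_x$. In that case, for every $k$,

$$\xi_k\le\langle a_k,(x,y)\rangle+\tau+b\rho_k.$$

Since $(x,y)\in G$, this implies $N(u)\le Ms$. Hence

$$\Pr\{g_1\in E,\ N(u)>Ms\}\le\eta. \tag{6}$$

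**Step 3: removal of the remaining exceedances.** With $u+\tau$ denoting a shift of every coordinate, define

$$C_k=\{\xi_k\ge u_k+2\tau,\ N(u)\le Ms\},\qquad C_k'=\{\xi_k\ge u_k+\tau,\ N(u+\tau)\le Ms\}.$$

Moving $g$ by less than $\tau$ moves every $\xi_j$ by less than $\tau$. Thus $C_k'$ contains the $\tau$-neighbourhood of $C_k$. At most $Ms$ of the events $C_k'$ occur at once, so

$$\sum_k\Pr(C_k')\le Ms.$$

Let $J'=\{k\in B:\Pr(C_k')>p_2\}$. Then $|J'|\le Ms/p_2$, and so $\omega(J')\le\pi/(2\varepsilon p_2)\le\tau$. For $k\in B\setminus J'$, isoperimetry and (4) give $\Pr(C_k)\le\eta\Pr(C_k')/M$.

Define $t_k'=\infty$ on $J\cup J'$ and $t_k'=u_k+2\tau$ on the rest of $B$. By (6),

$$c_E(t')\le\eta+\frac1s\sum_{k\in B\setminus J'}\Pr(C_k)\le2\eta.$$

This proves (b).

**Step 4: lost true discoveries.** Let $Z$ and $Z'=Z+\varepsilon\sqrt n\,\theta\ge Z$ be the statistics at $n$ and $n'$. Consider $k\in B\setminus(J\cup J')$ with $t_k^*<\infty$.

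If $\rho_k\le\rho$, then $t_k'\le t_k^*+4\tau$. Otherwise, $t_k^*>L$ and $t_k'\le t_k^*+3\tau+b$. In this second case, $Z_k\ge t_k^*$ and $\xi_k\le L_0$ together imply $\sqrt n\,\theta_k\ge b/\varepsilon$, and hence $Z_k'\ge Z_k+b$.

In either case, losing discovery $k$ requires $\xi_k>L_0$ or $Z_k\in[t_k^*,t_k^*+4\tau)$. Given $\theta$, this has probability at most $3\tau$. The expected number of lost true discoveries is therefore at most

$$\sum_{k\in J\cup J'}w_k+3\tau\sum_kw_k\le10\kappa s\tau=10\varepsilon^2s.$$

This proves (c). ∎

## Appendix C: Proofs of Theorems 2 and 3

**Lemma 4.** *Assume (1), (C1), $\theta\ge0$ and $\varepsilon\le1/4$. Fix $(n,t^*)$ with $\mathrm{FDR}(n,t^*)\le1/2$. Algorithm 1 runs in time $C(\varepsilon,\kappa)K^{O(1)}$. With probability at least $1/2$, one of its candidates $t$ satisfies*

$$Q(n',t)\le\mathrm{FDR}(n,t^*)+21\varepsilon,\qquad \mathrm{Pow}(n',t)\ge\mathrm{Pow}(n,t^*)-21\varepsilon.$$

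*Proof.* With probability at least 0.9, $O(K^2\log(2K))$ draws estimate every $\Pr(\theta_k>0)$ within $1/(2K)$. Adding $1/(2K)$ to each estimate then gives (3). Take $E$ and $t'$ from Theorem 1, and consider the iteration for this $E$.

Put $\Gamma(t)=c_E(t)-\varepsilon^2P_B(t)$. By Lemma 1, with probability at least 0.9, $O(K^2/\eta^2)$ simulations estimate $\Gamma$ uniformly within $\eta/2$. Lemma 3 minimizes the estimate exactly, so

$$\Gamma(\hat t)\le\Gamma(t)+\eta\qquad\text{for all }t. \tag{7}$$

We now hold $\hat t$ fixed. Taking $t\equiv\infty$ in (7) gives $c_E(\hat t)\le\varepsilon^2+\eta\le2\varepsilon^2$. Next take $t=\hat t\wedge t'$, the coordinatewise minimum. Since $c_E(\hat t\wedge t')\le c_E(\hat t)+c_E(t')$, Theorem 1(b) gives

$$P_B(\hat t\wedge t')-P_B(\hat t)\le3\eta/\varepsilon^2=3\varepsilon^2/\kappa.$$

Because $T\le\kappa s$, the expected number of true discoveries made by $(n',t')$ but not by $(n',\hat t)$ is at most $3\varepsilon^2s$. Let $W$ count the true discoveries in $B$ made by $(n,t^*)$ but not by $(n',\hat t)$. Theorem 1(c) then gives $\mathbb EW\le13\varepsilon^2s$.

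Let $t^\circ$ equal $t^*$ on $A$ and $\hat t$ on $B$. Write $(V^*,S^*)$ and $(V^\circ,S^\circ)$ for the counts under $(n,t^*)$ and $(n',t^\circ)$. A null statistic equals $\xi_k$ at both sample sizes, and the other statistics increase with $n$. Hence

$$V^\circ\le V^*+N_B(\hat t),\qquad S^\circ\ge S^*-W.$$

When $g_1\in E$, we use the resulting bound

$$F(V^\circ,S^\circ)\le F(V^*,S^*)+\frac{\min\{1,N_B(\hat t)/s\}}\varepsilon+\frac W{\varepsilon s}.$$

When $g_1\notin E$, we use $F\le1$ and Theorem 1(a). Taking expectations gives

$$Q(n',t^\circ)\le\mathrm{FDR}(n,t^*)+2\varepsilon+13\varepsilon+3\varepsilon.$$

We also have $\mathrm{Pow}(n',t^\circ)\ge\mathrm{Pow}(n,t^*)-13\varepsilon^2$.

Finally, apply Lemma 2 with $\Lambda=2\kappa/(\pi\varepsilon)$. With probability at least 0.9, some candidate has $Q$ and power within $3\varepsilon$ of those of $t^\circ$. The three failure probabilities sum to at most 0.3. There are $|\mathcal E|$ iterations, which gives the running time. ∎

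**Proof of Theorem 2.** Call the model with $\theta$ replaced by its positive part the truncated model. We first show that, for every $n>\bar n$, some thresholds meet the targets $(q-\varepsilon,\beta-\varepsilon)$ in that model.

Choose $(n_0,t)$ meeting these targets in the original model, with $(1+h)^2n_0\le n$. Put $t_k^*=t_k+h\delta_k\sqrt{n_0}$. By (C2), for a null metric,

$$\xi_k\ge t_k^*\ \Longrightarrow\ \sqrt{n_0}\,\theta_k+\xi_k\ge t_k.$$

For a true effect,

$$\sqrt{n_0}\,\theta_k+\xi_k\ge t_k\ \Longrightarrow\ \sqrt n\,\theta_k+\xi_k\ge t_k^*.$$

Thus $(n,t^*)$ in the truncated model makes no more false discoveries and no fewer true ones, as required.

Let $e=\varepsilon/100$, and use accuracy $e$ and floor $r=es$ throughout. At stage $j=1,2,\dots$, run Algorithm 1 independently $\lceil\log_2(4j^2/\alpha)\rceil$ times at $n_j=(1+e)^j$. Using new simulations from the truncated model at $(1+e)^2n_j$, estimate $Q$ and power for all candidates within $e$, with failure probability at most $\alpha/(4j^2)$. Hoeffding's inequality bounds the number of simulations needed. Stop when a candidate has

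$$\hat Q\le q-e,\qquad \widehat{\mathrm{Pow}}\ge1-\beta+2e,$$

and return it with $\hat n=(1+e)^2n_j$.

If these estimates are accurate, the returned candidate has $Q\le q$ and power at least $1-\beta+e$ in the truncated model. Restoring the negative effects leaves $S$ and $T$ unchanged and cannot increase $V$. By (2), the design with floor $r$ meets both targets in the original model.

At the first stage with $n_j>\bar n$, Lemma 4 supplies a candidate that passes the test, except with probability at most $\alpha/4$. Hence $\hat n\le(1+e)^3\bar n\le(1+\varepsilon)\bar n$. The failure probabilities sum to less than $\alpha$. There are $O(\varepsilon^{-1}\log(2\bar n))$ stages, which gives the running time. ∎

**Proof of Theorem 3.** For (a), apply Lemma 2 to all metrics, with $s=\pi_1K$, accuracy $e=\varepsilon/4$ and $\Lambda=1/(e\pi_1)$. Among the listed vectors with $\hat Q\le q+2e$, choose one with the largest estimated power. The vector $t\equiv\infty$ always qualifies.

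On the event in Lemma 2(ii), the chosen vector has $Q\le q+3e$. By Lemma 2(i), its power is at least $\mathrm{Pow}(n,t)-3e$ for every $t$ with $\mathrm{FDR}(n,t)\le q$. Now apply (2).

For (b), observe that

$$0\le\mathrm{FDP}-\frac V{V+T}\le1-\frac ST.$$

Indeed, the middle expression is zero when $V=0$ and equals $V(T-S)/\{(V+S)(V+T)\}$ otherwise. The loss $\mathrm{FDP}+1-S/T$ therefore lies between $V/(V+T)+1-S/T$ and twice that quantity. Lemma 3 minimizes the average of the latter over the simulated experiments. ∎

## Appendix D: Proof of Theorem 4

Choose $d\in(0,1)$ with $(1+h)^2(1-d)^2/(1+2d)^2>\varrho$, and set

$$\ell=\nu^{\lceil1/d\rceil},\qquad z=\sqrt{2\log\ell},\qquad n_2=(1-d)^2z^2.$$

Let $n_1$ be an integer within one of $(1+2d)^2z^2/(1+h)^2$. Limits below are as $\nu\to\infty$, uniformly over graphs and designs. Graphs of bounded size can be solved directly. For large $\nu$, we have $\varrho n_1\le n_2$.

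The prior in Table 1 has polynomially many support points and $T\in\{1,2\}$. It satisfies (C2) with $\delta_0=1/K$ and all other $\delta_k=1$. We use the bounds $1/15\le p\le0.075$ and the identity

$$\frac1{1+S}=1-\frac S3-\frac{\mathbf 1\{S=1\}}6\qquad\text{for }S\in\{0,1,2\}. \tag{8}$$

**A large cut gives case (a).** Take a cut of the original graph containing at least a fraction $c$ of its edges. Switch on one side in the first copy and the other side in the second copy. Exactly half of all edge endpoints are then on.

At sample size $n_1$, use the threshold $\sqrt{n_1}-\sqrt z$ in the blocks that are on. It is nonnegative for large $\nu$. Use $\infty$ in the other blocks, and put $t_0=0$.

A true effect in a block that is on is discovered with probability $1-o(1)$. A metric with effect $-h$ is discovered only if its noise exceeds $(1+d)z$. The probability that this occurs for any metric is at most $\nu\ell^{-2d}=o(1)$. The anchor is discovered with probability $1-o(1)$ in the Strong submodel and $1/2+o(1)$ in the others. By (8),

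$$\mathrm{FDR}\le(1-\zeta)\Big\{\frac p2\Big(\frac23-\frac c6\Big)+\frac{5p}{12}\Big\}+o(1)=0.05(1-\zeta)+o(1).$$

Similarly, $1-\mathrm{Pow}=0.2(1-\zeta)+o(1)$. Case (a) follows with $\varepsilon_0=\zeta/40$.

**Small cuts give case (b).** Suppose that every cut contains at most a fraction $c-\Delta$ of the edges. Consider any design with $n\le n_2$, and let

$$\mathcal L=\mathrm{FDR}+\tfrac12(1-\mathrm{Pow}).$$

Meeting both targets requires $\mathcal L\le0.15$.

Suppose first that the floor exceeds one. In the Vertex and Weak submodels, the anchor is the only true effect. Either it is unreported, or it is reported together with a false discovery. The loss is at least $1/2$ in both cases. Thus $\mathcal L\ge(1-\zeta)(0.4-p)/2>0.16$.

Now suppose that the floor has no effect. Put $y=\bar\Phi(t_0)\le1/2$ and

$$x_u=\frac1\ell\sum_{k\text{ in block }u}\Phi(\sqrt n-t_k).$$

Let $\bar x$ be the average of $x_u$ over all edge endpoints.

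In the Edge submodel with edge $uv$, the count $S$ is a sum of independent Bernoulli variables with means $x_u$ and $x_v$. Averaged over edges, $\Pr(S=1)$ is the expected fraction of edges cut when each vertex $u$ is chosen independently with probability $x_u$. It is therefore at most $c-\Delta$. The anchor is falsely discovered with probability $y$, independently of $S$. By (8), the expected loss in this submodel is at least

$$y\Big(1-\frac{2\bar x}3-\frac{c-\Delta}6\Big)+\frac{1-\bar x}2.$$

In the Vertex submodel with vertex $u$, the expected FDP is at least $x_u-o(1)$. To see this, fix $v\in(0,1/2)$. If $x_u\ge2v$, at least $v\ell$ metrics in block $u$ have $t_k\le\sqrt{n_2}-\Phi^{-1}(v)$. Then $V$ stochastically dominates a binomial variable with mean at least

$$v\ell\,\bar\Phi\big((1-d)z-\Phi^{-1}(v)\big)=\ell^{\,1-(1-d)^2-o(1)}\longrightarrow\infty.$$

Since $S\le1$, the expected FDP tends to one. For every $x_u$, it is thus at least $x_u-2v-o(1)$, and $v$ was arbitrary.

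In the Vertex and Weak submodels, the anchor is missed with probability at least $1-y-o(1)$. Adding these contributions gives

$$\frac{\mathcal L}{1-\zeta}\ge p\Big\{y\Big(1-\frac{2\bar x}3-\frac{c-\Delta}6\Big)+\frac{1-\bar x}2\Big\}+\frac{5p\bar x}6+\frac{(0.4-p)(1-y)}2-o(1).$$

The coefficient of $y$ is at most $p-(0.4-p)/2<0$, so the right side is smallest at $y=1/2$. There the terms in $\bar x$ cancel, leaving

$$\mathcal L\ge(1-\zeta)\Big(0.15+\frac{p\Delta}{12}\Big)-o(1)\ge0.15+0.003\Delta-o(1).$$

For large $\nu$, this exceeds 0.15, which proves case (b). ∎
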